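# Peer Truth Serum: Lies and the Fisher Information of the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Peer Truth Serum asks each agent for a single answer and pays her using the public histogram of earlier answers. It does not know the agents' beliefs, so some agents lie. We determine how many. Agents are Bayesian with a common prior, the histogram is updated one report at a time, and payments are settled against one sealed honest report. We also give equilibria that use only peers. For any finite answer space, if the prior has finite Fisher information, then almost surely all but finitely many agents are truthful. Neither informed priors nor self-predicting updates are needed. For two answers whose probabilities are bounded away from zero, the expected total number of lies equals the Fisher information of the prior up to additive and multiplicative constants. In particular, one is finite exactly when the other is.

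## 1 Introduction

Mark Twain popularized the saying that there are "lies, damned lies, and statistics". Anyone who pays a crowd for unverifiable answers has reason to ask how much of the resulting statistic consists of lies.

Consider a *center* that wants to learn the distribution $Q$ of ratings, sensor readings or opinions in a population. Agents arrive in sequence, see the results so far, and submit one answer each. The Peer Truth Serum (PTS) of Faltings, Jurca and Radanovic [1] rewards an answer that matches a reference report, in inverse proportion to the answer's current frequency.

No payment of this kind is truthful for all beliefs [1, 6]. The case made in [1] is that the lies are temporary. They move the histogram towards the agents' beliefs, and agents are honest once the two are close enough.

Convergence of the histogram does not establish this. After $t$ honest reports, one more observation typically moves a Bayesian agent's belief by about $1/t$. One more report moves the histogram by about $1/t$ as well. The region in which honesty is optimal therefore shrinks as fast as the histogram's steps do. The histogram may converge while a constant fraction of the agents keep lying.

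We show that the outcome is governed by a classical statistical quantity, the Fisher information of the agents' prior.

## 2 Related Work

Peer prediction [4] requires the center to know the agents' beliefs, and the Bayesian truth serum [5] asks for them. Mechanisms that do neither cannot always be truthful [6]. Jurca and Faltings [2] proposed to tolerate lies that help an online poll converge. The PTS [1] develops this idea under two conditions. Priors must be *informed*, meaning that they differ from the histogram in the direction of the truth. Updates must be *self-predicting*, meaning that the observed answer has the largest relative gain in probability.

The closest work on counting lies is by Radanovic and Faltings [3]. They obtain $\Theta(\log n)$ dishonest reports among $n$ agents by tuning the payment with a bandit algorithm. In their model reports are noisy, agents do not learn from earlier reports, and the center knows a grid that contains a truthful payment. Their lower bound does not apply to our model, where the center tunes nothing and the set of truthful payments moves as agents learn.

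Rewards for unpopular actions also appear in social learning [9, 10], where the main question is whether beliefs about a binary state converge to the truth.

We borrow several ideas. The link between the PTS and the logarithmic score is from [1]. The fact that profitable lies cannot form a cycle is essentially Lemma 1 of [3]; see also [7]. Settling payments against the later outcome of the poll follows self-resolving markets [8]. Our measure of prior information is a multinomial form of Brown's identity [11], and the upper bounds were suggested by the van Trees inequality [12].

## 3 Contributions

We attach to each prior a number $I_n$ that measures how much the prior improves an estimate based on $n$ honest observations. It increases with $n$ to the Fisher information of the prior.

The first contribution holds for any number of answers. For Bayesian agents with a common prior who lie only for profit, the number of lies in the first $n$ reports is $O(1+I_n)$ in probability (Theorem 1). Lying stops almost surely if the Fisher information is finite, and the fraction of lies vanishes in probability if the prior has a density.

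The second is the explicit bound $8I_n+5$ on the expected number of lies for two answers. It extends to agents with different private information and different views of the history (Theorem 2).

The third is a matching lower bound for two answers, for payment-maximizing agents and every prior supported away from the boundary (Theorem 3). This gives a necessary and sufficient condition for the expected total number of lies to be finite.

## 4 Setting

### 4.1 The mechanism

The answer space is $X=\{1,\dots,N\}$ with $N\ge2$. We write $e_x$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $|H|$ for the sum of the entries of a histogram $H$.

The initial histogram $H_0$ has positive integer entries. Agent $t$ reports $r_t\in X$, and the center publishes
$$H_t=H_{t-1}+e_{r_t},\qquad R_t=H_t/|H_t|.$$
The agent receives $1/R_{t-1}[r_t]$ if $r_t$ equals her reference report, and $0$ otherwise. This is the payment of [1]. There, several reports enter the histogram in each round. Our results concern updating one report at a time.

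### 4.2 Agent Beliefs

The distribution $Q$ is drawn from a prior $\pi$, and $Q_{\min}=\min_xQ[x]$ is positive almost surely. The agents know $\pi$ and the center does not. Given $Q$, the observations $o_1,o_2,\dots$ are independent with law $Q$. All probabilities include the draw of $Q$. Put
$$\mathcal F_t=\sigma(r_1,\dots,r_t),\qquad \mathcal G_t=\sigma(o_1,\dots,o_t).$$
Agent $t$ knows $\mathcal F_{t-1}$ and $o_t$, and updates by Bayes' rule.

### 4.3 Reporting Strategies

Strategies are pure. Agent $t$ reports $r_t=s_t(o_t)$, where the map $s_t:X\to X$ depends on the earlier reports. Thus $\mathcal F_t\subseteq\mathcal G_t$. Against an honest reference, her expected payment for reporting $r$ after observing $o$ is
$$u_t(r\mid o)=\frac{\mathbb E\big[Q[r]\,\big|\,\mathcal F_{t-1},o_t=o\big]}{R_{t-1}[r]}.$$

**Definition 1.** A strategy profile is *opportunistic* if $s_t(o)\ne o$ implies $u_t(s_t(o)\mid o)>u_t(o\mid o)$. It is *optimal* if, in addition, $s_t(o)$ always maximizes $u_t(\cdot\mid o)$.

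An opportunistic agent may pass up a profitable lie or choose a suboptimal one.

Let $L_n$ be the number of $t\le n$ with $r_t\neq o_t$. Call round $t$ *truthful* if $s_t$ is the identity, and let $K_n\ge L_n$ count the rounds $t\le n$ that are not truthful.

### 4.4 Solution concepts

Optimal profiles arise as Bayes–Nash equilibria for three choices of reference report.

**Proposition 1.**

(a) Suppose that all agents are scored against one additional honest observation, which is kept sealed. Then the pure equilibria that break ties in favor of the truth are exactly the optimal profiles.

(b) Suppose that $N=2$, that $M\ge2$ agents in each round are scored against each other, and that only one designated agent's report is published and added to the histogram. Then it is an equilibrium for all of them to follow the optimal profile.

(c) Suppose that $\pi$ has finite Fisher information (Section 5), and that references are drawn from $\lim_tR_t$, with no payment if the limit does not exist. Then every optimal profile, suitably extended to histories of probability zero, is an equilibrium.

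**Proof**: see Section 10.

## 5 The information in a prior

Let $S_n=\sum_{t\le n}e_{o_t}$ be the vector of true counts.

**Definition 2.** The *information of $\pi$ at sample size $n$* is
$$I_n=\mathbb E\|G_n\|^2,\qquad\text{where } G_n=\mathbb E[nQ-S_n\mid\mathcal G_n].$$

By orthogonality, $I_n/n^2$ is the mean squared error saved by using the posterior mean in place of the sample frequencies. The process $G_n$ is a martingale. Hence $I_n$ increases to a limit $I_\infty$, and $I_n\le \mathbb E\|nQ-S_n\|^2\le n$.

Use the log-odds coordinates $\theta_x=\log(Q[x]/Q[N])$ for $x<N$. Write $\partial_x=\partial/\partial\theta_x$ and $\partial_N=-\sum_{x<N}\partial_x$. If $\theta$ has a weakly differentiable density $f$, the *Fisher information* of $\pi$ is
$$\int\sum_{x\in X}\frac{(\partial_xf)^2}{f}\,d\theta .$$
Otherwise it is infinite.

**Proposition 2.** $I_\infty$ is the Fisher information of $\pi$. If $\pi$ has a density, smooth or not, then $I_n=o(n)$.

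**Proof**: see Section 10.

## 6 Eventual truthfulness of the Peer Truth Serum

**Example 1.** Let the answers be *yes* and *no*, with $H_0=(1,1)$. Let the probability of *yes* have prior Beta$(k+1,1)$, as if the agents had seen $k$ *yes* answers that the center missed. Suppose that so far $j$ agents have said *yes* regardless of their observations, and that truthful agents have given $a$ *yes* and $b$ *no* answers. While $j\le k$, an agent who observes *yes* reports it. An agent who observes *no* gains by lying exactly when
$$\frac{k+1+a}{2+b}>\frac{1+j+a}{1+b}.$$
This is impossible once $j=k$. The lies insert some of the missing answers and then stop.

A general prior has no such fixed list of missing answers, and with $N\ge3$ a report can reveal part of an observation. We use a different principle. A profitable lie improves the histogram in expectation. Every lying strategy also merges two observations, which adds noise to the difference between reported and true counts. The total noise is then limited by what the prior can contribute, namely $I_n$.

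The next lemma measures this noise. Put $U_n=\sum_{t\le n}(e_{r_t}-e_{o_t})$.

**Lemma 1.** For an opportunistic profile and a bounded $\mathcal F$-stopping time $\sigma$,
$$\mathbb E[Q_{\min}K_\sigma]\le\mathbb E\|U_\sigma\|^2 .$$

**Proof**: Condition on $\mathcal F_{t-1}$ and put $W_x=Q[x]/R_{t-1}[x]$. By Bayes' rule, a profitable lie from $o$ to $r$ satisfies $\mathbb E[W_oW_r]>\mathbb E[W_o^2]$. Cauchy–Schwarz gives $\mathbb E[W_r^2]>\mathbb E[W_o^2]$. So $s_t$ has no cycle of length two or more. If it is not the identity, it has a fibre $A=s_t^{-1}(r)$ with at least two elements.

Take $n\ge\sigma$. Given $Q$ and $\mathcal F_n$, the law of $(o_1,\dots,o_n)$ is proportional to $\prod_tQ[o_t]\mathbf 1\{s_t(o_t)=r_t\}$. The observations are thus conditionally independent, and $\mathbb E\|U_\sigma\|^2$ is at least the expected sum over $t\le\sigma$ of the total conditional variances of $e_{o_t}$.

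Given $Q$ and $\mathcal F_{t-1}$, the fibre $A$ occurs with probability $Q[A]$. Its contribution is
$$Q[A]\Big(1-\sum_{x\in A}\frac{Q[x]^2}{Q[A]^2}\Big)=\sum_{x\in A}\frac{Q[x]}{Q[A]}\big(Q[A]-Q[x]\big)\ge Q_{\min}.$$
Since $\{t\le\sigma\}\in\mathcal F_{t-1}$, we may sum over $t$. QED.

**Theorem 1.** Fix $N$, $H_0$ and $\delta,\epsilon>0$. There is a constant $C$ such that, for every prior, every opportunistic profile and every $n$,
$$\mathbb P\big(K_n>C(1+I_n)\ \text{ and }\ Q_{\min}\ge\delta\big)\le\epsilon .$$
Consequently, for every opportunistic profile:

(a) if $\pi$ has finite Fisher information, then almost surely all but finitely many rounds are truthful;

(b) if $\pi$ has a density, then $L_n/n\to0$ in probability.

**Proof**: see Section 10.

The strict inequality in Definition 1 is used here only to exclude cycles. When $\pi$ has a density, Cauchy–Schwarz is itself strict, so ties may be broken arbitrarily. Parts (a) and (b) then hold in *every* pure equilibrium with a sealed reference.

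Some regularity of the prior is necessary for every $N$.

**Proposition 3.** If an optimal profile produces finitely many lies almost surely, then $\pi$ has a density.

**Proof**: see Section 10.

## 7 Sharp results for binary answer spaces

In this section the answers are $0$ and $1$, $H_0=(1,1)$, and $q=Q[1]$.

The upper bound tolerates heterogeneous beliefs. Let $Y$ be any side information such that, given $(Q,Y)$, the observations are still independent with law $Q$. Each agent knows the current histogram and an arbitrary function of $Y$ and the earlier reports. Her strategy and her expected payment in Definition 1 are based on this knowledge. Define $I_n^Y$ as in Definition 2, conditioning on $Y$ as well as $\mathcal G_n$. Without side information, $I_n^Y=I_n$.

**Theorem 2.** In this binary setting, every opportunistic profile satisfies
$$\mathbb E L_n\le 8I_n^Y+5 .$$

**Proof**: Here $S_t$, $U_t$ and $R_t$ denote the coordinates for answer $1$. Put $\ell_t=r_t-o_t$.

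An agent lies upwards only if her posterior mean of $q$ exceeds $R_{t-1}=(1+S_{t-1}+U_{t-1})/(t+1)$, and downwards only if it is smaller. Hence
$$\mathbb E\big[\ell_t\big((t+1)q-1-S_{t-1}-U_{t-1}\big)\big]\ge0 .$$
Substitute $S_{t-1}=S_t-o_t$ and $\ell_to_t=\ell_t(1-\ell_t)/2$. This gives
$$\tfrac12\mathbb E[U_t^2-U_{t-1}^2]\le\mathbb E\big[\ell_t\big((t+1)q-S_t-\tfrac12\big)\big]=\mathbb E\big[\ell_t\big((n+1)q-S_n-\tfrac12\big)\big]$$
for $t\le n$, because each later term $q-o_j$ has conditional mean zero.

Let $\Gamma=\mathbb E[(n+1)q-S_n-\frac12\mid Y,\mathcal G_n]$. Summing over $t$ gives $\mathbb EU_n^2\le2\mathbb E[U_n\Gamma]$. The variable $\mathbb E[nq-S_n\mid Y,\mathcal G_n]$ has second moment $I_n^Y/2$ and lies within $1/2$ of $\Gamma$. By Cauchy–Schwarz,
$$\mathbb EU_n^2\le4\,\mathbb E\Gamma^2\le4I_n^Y+2. \tag{1}$$

An agent's posterior mean is at least as large after observing $1$ as after observing $0$. So each $s_t$ is truthful or constant. Let $k_0$ and $k_1$ count the rounds up to $n$ with constant report $0$ and $1$. Given $q$, $Y$ and all $n$ reports, the observations in those rounds are independent Bernoulli$(q)$, as in Lemma 1. Thus $U_n$ has conditional mean and variance
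$$\mu=k_1(1-q)-k_0q,\qquad \nu=(k_0+k_1)q(1-q).$$
Note that $\nu$ is a convex combination of $k_1(1-q)$ and $k_0q$. The conditional mean of $L_n$ is therefore
$$k_1(1-q)+k_0q=|\mu|+2\min\{k_1(1-q),k_0q\}\le\tfrac18+2\mu^2+2\nu .$$
So $\mathbb EL_n\le\frac18+2\mathbb EU_n^2$, and (1) completes the proof. QED.

We now return to agents who see all earlier reports and have no side information. The bound is then of the right order for each individual prior supported away from the boundary.

**Theorem 3.** Suppose that $\delta\le q\le1-\delta$ almost surely, for some $\delta>0$, and that the profile is optimal. There is a constant $C_\delta$, depending only on $\delta$, such that for all $n$
$$I_n\le C_\delta\,(1+\mathbb EL_{4n}).$$
Hence
$$I_\infty/C_\delta-1\ \le\ \mathbb EL_\infty\ \le\ 8I_\infty+5,$$
and the expected total number of lies is finite if and only if $\pi$ has finite Fisher information.

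**Proof**: see Section 10.

## 8 Application Examples

### 8.1 Correlated Ratings

A Dirichlet prior with parameter $\alpha$ has $\partial f/f=\alpha-|\alpha|Q$, which is bounded. So every finite mixture of Dirichlet priors satisfies Theorem 1(a).

Such mixtures need not be self-predicting. Take two equally weighted components, tightly concentrated near $(0.3,0.1,0.6)$ and $(0.4,0.4,0.2)$. Observing the first answer raises its probability by about 2%, and raises that of the second answer by about 9%.

Lying nevertheless stops. The published frequencies are almost surely within $O(1/n)$ of the honest ones, which is negligible compared with the sampling error.

### 8.2 Private Archives

In a binary poll, suppose that $Y$ is an archive of $k$ unpublished observations, and that each agent has seen an arbitrary part of it. Let $S^Y$ be its counts. Conditioning on $Y$ adds $S^Y-kQ$ to $\partial f/f$, and this term has mean zero given $Q$. So $I_n^Y\le I_\infty+k$. Theorem 2 bounds the expected number of lies by $8(I_\infty+k)+5$, however long the poll runs.

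### 8.3 Polls with Firm Beliefs

Let $q$ have density proportional to $((q-\frac14)(\frac34-q))^a$ on $[\frac14,\frac34]$, with $a\ge0$. The Fisher information is finite exactly when $a>1$. By Theorem 3, this is also the threshold for optimal agents to tell finitely many lies in expectation.

If $q$ takes only finitely many values, the Bayes error decays exponentially and $I_n=\Theta(n)$. Optimal agents then tell $\Theta(n)$ lies in expectation.

## 9 Conclusions

For Bayesian agents and a histogram updated one report at a time, the number of lies in the PTS is controlled by how much the agents' prior adds to the data. A common prior with finite Fisher information costs only finitely many lies, although the center is never told what it is.

For $N\ge3$, our upper bound holds in probability and our converse gives only a density. We have not proved a two-sided bound in expectation there. We also do not treat costly observations, and the peer-only games of Proposition 1 retain their uninformative equilibria.

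## 10 Proofs

The letter $C$ denotes a constant that may change from line to line.

### 10.1 Proof of Proposition 1

(a) The expected payment is $u_t$, whatever later agents do.

(b) As in Theorem 2, the optimal strategy is truthful or constant. In a truthful round the peer is honest, so the expected payment is $u_t$. In a constant round a deviation earns nothing.

(c) Extend the profile as follows. A report outside the range of $s_t$ enters the histogram but leaves beliefs unchanged, and agents continue to act optimally for their beliefs.

After any history, the public belief $\pi'$ is proportional to $\pi\prod_jQ[A_j]$ for finitely many nonempty sets $A_j$. This product is positive and bounded, and its logarithm has bounded derivatives in $\theta$. So $\pi'$ is equivalent to $\pi$ and has finite Fisher information.

Apply Theorem 1(a), whose proof does not use this proposition, to $\pi'$ and the current histogram. It gives $R_t\to Q$ almost surely for $\pi$-almost every $Q$, including after a deviation. Every report therefore has expected payment $u_t$. QED.

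### 10.2 Proof of Proposition 2

A monomial $h=\prod_yQ[y]^{s[y]}$ of degree $n$ satisfies $\partial_xh=(s[x]-nQ[x])h$. Hence, for $g\in L^2(\pi)$, the identities $G_n=\mathbb E[g(Q)\mid\mathcal G_n]$ for all $n$ are equivalent to
$$\mathbb E[\partial_xh]=-\mathbb E\big[g[x]\,h\big]\quad\text{for all $x$ and all polynomials $h$.} \tag{2}$$

Suppose that the Fisher information is finite. Integration by parts gives (2) with $g=\partial f/f$, since $f$ and $\partial f$ are integrable and $h$ and $\partial h$ are bounded. As $Q$ is determined by the infinite sequence of observations, $G_n\to g$ in $L^2$. Thus $I_\infty=\mathbb E\|g\|^2$.

Conversely, suppose that $I_\infty<\infty$. Then $G_n$ converges almost surely and in $L^2$. The limit is invariant under finite permutations of the observations, so by the Hewitt–Savage law it is a function $g(Q)$. Thus (2) holds. Polynomials are $C^1$-dense on the simplex, so (2) extends to smooth compactly supported functions of $\theta$. The law of $\theta$ therefore has the finite measure $g\pi$ as its distributional gradient. Such a law has a density $f$, and then $\partial f=gf$. So the Fisher information is finite.

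Finally, let $\pi$ have a density and fix $b>1$. Choose a prior $\pi'$ with finite Fisher information $I'$ whose density is within $b^{-2}$ of that of $\pi$ in $L^1$. Put $\xi=nQ-S_n$ and $h=G_n\mathbf 1\{\|G_n\|\le b\sqrt n\}$, with $G_n$ computed under $\pi$. We have $\mathbb E\|G_n\|^4\le\mathbb E\|\xi\|^4\le Cn^2$, and $|\mathbb E[\langle h,\xi\rangle\mid Q]|\le bn$. Therefore
$$I_n\le\mathbb E_\pi\langle h,\xi\rangle+\frac{Cn}{b^2}\le\mathbb E_{\pi'}\langle h,\xi\rangle+\frac{Cn}{b}\le b\sqrt{nI'}+\frac{Cn}{b}.$$
Divide by $n$, let $n\to\infty$, and then let $b\to\infty$. QED.

### 10.3 Proof of Theorem 1

Let $\Omega_\delta=\{Q_{\min}\ge\delta\}$.

**Step 1: the histogram stays away from the boundary.** Put
$$Z_t=\sum_xQ[x]\sum_{j=H_t[x]}^{|H_t|-1}\frac1j\ \ge\ \sum_xQ[x]\log\frac1{R_t[x]}.$$
With $H=H_{t-1}$, the increment is $Z_t-Z_{t-1}=1/|H|-Q[r_t]/H[r_t]$. The report earns at least as much as the truth, so
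$$\mathbb E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]\le\frac1{|H|}-\mathbb E\Big[\sum_x\frac{Q[x]^2}{H[x]}\,\Big|\,\mathcal F_{t-1}\Big]\le0$$
by Cauchy–Schwarz. Let $\sigma$ be the first $t$ with $\min_xR_t[x]<\rho$. Then $\mathbb EZ_{t\wedge\sigma}\le\mathbb EZ_0\le|H_0|$, which gives
$$\mathbb P(\sigma<\infty,\ \Omega_\delta)\le\frac{|H_0|}{\delta\log(1/\rho)}.$$
Fix $\rho$ so that this is at most $\epsilon/2$. From now on, constants depend only on $N$, $H_0$, $\delta$ and $\rho$.

**Step 2: a potential.** Choose a smooth function $\varphi$ on $[0,1]$ with $1\le\varphi''(u)\le1/u$, and with $\varphi(u)=u\log u$ for $u\ge\rho/4$. For probability vectors $a$ and $b$ define
$$D(a,b)=\sum_x\big(\varphi(a_x)-\varphi(b_x)-\varphi'(b_x)(a_x-b_x)\big),\qquad \chi^2(a,b)=\sum_x\frac{(a_x-b_x)^2}{b_x}.$$
Then $\frac12\|a-b\|^2\le D\le C\|a-b\|^2$, and $D$ is at most the relative entropy $\mathrm{KL}(a,b)$.

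Suppose that $\min_xb_x\ge\rho/4$. Then $D=\sum_x\varphi(a_x)-\sum_xa_x\log b_x$. Moreover, for a constant $\eta\in(0,\frac12]$,
$$2D-\chi^2\le\min\{1-\eta,\ C\|a-b\|\}\,D. \tag{3}$$
The second bound in (3) is Taylor's theorem. For the first, put $v_x=a_x/b_x$ and write
$$\chi^2-\mathrm{KL}=\sum_xb_xv_x(v_x-1-\log v_x).$$
Every term is nonnegative. Some $x$ has $a_x-b_x\ge\|a-b\|/(2N)$, and its term is at least $b_x(v_x-1)^2/2\ge\|a-b\|^2/(8N^2)$. Thus $\chi^2\ge(1+\eta)D$.

Now subtract $\frac12$ from every entry of $H_t$ to obtain $B_t$, and define
$$T_t=|B_t|\ge t+1,\qquad b_t=B_t/T_t,\qquad a_t=\mathbb E[Q\mid\mathcal G_t],$$
$$c_t=T_t(a_t-b_t),\qquad \Phi_t=T_t^2D(a_t,b_t).$$
We have $\frac12\|c_t\|^2\le\Phi_t\le C\|c_t\|^2$. Also
$$c_t=\Gamma_t-U_t,\qquad\text{where }\Gamma_t=G_t+T_0a_t-B_0$$
is a $\mathcal G$-martingale with $\|\Gamma_t-G_t\|\le C$. Put $d_t=\mathbb E\|\Gamma_t-\Gamma_{t-1}\|^2$ and $\alpha_t=\min\{1-\eta,\,C\|c_t\|/T_t\}$, with the constant from (3).

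**Lemma 2.** If $A\in\mathcal F_{t-1}$ and $A\subseteq\{\sigma\ge t\}$, then
$$\mathbb E[\Phi_t-\Phi_{t-1};A]\le\mathbb E\Big[\Big(\frac{\alpha_{t-1}}t+\frac C{t^2}\Big)\Phi_{t-1}+\frac Ct\mathbf 1\{r_t\ne o_t\};A\Big]+Cd_t .$$

**Proof**: Drop the index $t-1$, and write $o=o_t$, $r=r_t$ and $\gamma=\Gamma_t-\Gamma_{t-1}$. On $A$, the vector $b$ and all vectors $(B+e_x)/(T+1)$ have entries at least $\rho/4$.

We have $\Phi=F(c,B)$, where
$$F(c,B)=\sum_xc[x]^2\int_0^1(1-s)\,\varphi''\Big(\frac{B[x]+s\,c[x]}{|B|}\Big)ds .$$
Consider $F$ on the convex set where $c$ sums to zero, $B\ge0$, $B+c\ge0$ and $|B|\ge1$. There $\|c\|\le2|B|$, and each integral has first derivatives $O(1/|B|)$ and second derivatives $O(1/|B|^2)$. Hence
$$F_{cc}=O(1),\qquad F_{cB}=O(\|c\|/|B|),\qquad F_{BB}=O(\|c\|^2/|B|^2).$$

First add the true observation to the histogram. This moves $(c,B)$ to $(c+\gamma,B+e_o)$, and changes $F$ by
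$$\langle F_c,\gamma\rangle+\langle F_B,e_o\rangle+O\big(\|\gamma\|^2+\|c\|^2/T^2\big).$$
Given $\mathcal G_{t-1}$, the means of $\gamma$ and $e_o$ are $0$ and $a$. Moving $B$ in direction $a$ with $c$ fixed leaves $(B+c)/|B|=a$ unchanged, and moves $b$ with velocity $(a-b)/T$. By (3),
$$\langle F_B,a\rangle=T(2D-\chi^2)\le\alpha\Phi/t .$$

Next replace $e_o$ by $e_r$, keeping $a_t$ fixed. If $r\ne o$, the potential changes by
$$T_t^2\big(a_t[o]\Lambda_o-a_t[r]\Lambda_r\big),\qquad \Lambda_x=\log\frac{H[x]+1/2}{H[x]-1/2}=\frac1{H[x]}+O(t^{-3}).$$
Given $\mathcal F_{t-1}$ and $o_t$, the mean of $a_t$ is the agent's posterior mean of $Q$. Since the lie is profitable, $a_t[o]/H[o]-a_t[r]/H[r]$ has nonpositive conditional mean. The remaining error is $O(1/t)$. Adding the two changes proves the lemma. QED.

**Step 3: a sublinear bound.** Fix $n$ and put $J=1+I_n$. For $1\le t\le n$,
$$\sum_{s\le t}d_s\le\mathbb E\|\Gamma_t\|^2\le C\min\{t,J\}. \tag{4}$$
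Let $y_t=\mathbb E\Phi_{t\wedge\sigma}$, so that $y_0\le C$. Lemma 2 gives
$$y_t\le\Big(1+\frac{1-\eta}t+\frac C{t^2}\Big)y_{t-1}+Cd_t+\frac Ct .$$
Iterating,
$$y_t\le Ct^{1-\eta}\Big(1+\sum_{s\le t}s^{\eta-1}d_s\Big)\le CJ^\eta t^{1-\eta}. \tag{5}$$
The last step holds because, by (4), the block $2^j\le s<2^{j+1}$ contributes at most $C2^{j(\eta-1)}\min\{2^j,J\}$.

We have $\|U_t\|^2\le2\|\Gamma_t\|^2+4\Phi_t$. Lemma 1, optional stopping, (4) and (5) now give
$$\mathbb E[K_{t\wedge\sigma};\Omega_\delta]\le CJ^\eta t^{1-\eta}\qquad(1\le t\le n). \tag{6}$$

**Step 4: a bound independent of time.** Let $m\ge J$ be an integer. We will bound the probability that $K_n>m$, so we may assume $n>m$. Put $k(t)=m^{\eta/2}t^{1-\eta/2}$, and let $\sigma'$ be the first $t$ with $K_t>k(t)$. Then $\sigma'>m$. Apply (6) at the times $\min\{2^{j+1}m,n\}$. Markov's inequality gives
$$\mathbb P(\sigma'\le n\wedge\sigma,\ \Omega_\delta)\le\sum_{j\ge0}\frac{CJ^\eta(2^{j+1}m)^{1-\eta}}{k(2^jm)}\le C(J/m)^\eta. \tag{7}$$

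Let $\sigma^*=\sigma\wedge\sigma'$. We apply Lemma 2 with $A=\{\sigma^*\ge t\}$ for $m<t\le n$, and bound its terms as follows.

- On $A$ we have $\|U_{t-1}\|\le2k(t)$. If also $\|\Gamma_{t-1}\|\le t^{3/4}\le k(t)$, then $\alpha_{t-1}\le C(m/t)^{\eta/2}$. The sum of $(m/t)^{\eta/2}/t$ over $t>m$ is at most $2/\eta$.
- Jensen's and Hoeffding's inequalities give $\mathbb E\|\Gamma_{t-1}\|^{12}\le Ct^6$. So $\|\Gamma_{t-1}\|>t^{3/4}$ has probability at most $Ct^{-3}$. Since $\Phi_{t-1}\le Ct^2$, this event contributes at most $Ct^{-2}$.
- On every path,
$$\sum_{m<t\le\sigma^*}\frac{\mathbf 1\{r_t\ne o_t\}}t\le\sum_{j\ge0}\frac{k(2^{j+1}m)+1}{2^jm}\le C.$$

The multiplicative factors in the recursion therefore have a bounded product, and the additive terms sum to at most $CJ$. Hence
$$\mathbb E\Phi_{n\wedge\sigma^*}\le C(y_m+J)\le CJ^\eta m^{1-\eta}.$$
As in (6), Lemma 1 gives $\mathbb E[K_{n\wedge\sigma^*};\Omega_\delta]\le CJ^\eta m^{1-\eta}$. Together with (7) and Step 1,
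$$\mathbb P(K_n>m,\ \Omega_\delta)\le\epsilon/2+C(J/m)^\eta .$$
Taking $m$ to be a sufficiently large multiple of $J$, rounded up, proves the inequality in the theorem.

For (a), bound $I_n$ by $I_\infty$ and let $n\to\infty$. This gives $\mathbb P(K_\infty=\infty,\Omega_\delta)\le\epsilon$ for all $\epsilon,\delta>0$. For (b), use $I_n=o(n)$. In both cases, $\mathbb P(\Omega_\delta)\to1$ as $\delta\to0$. QED.

### 10.4 Proof of Proposition 3

Given $Q$ and the past, a round that is not truthful produces a lie with probability at least $Q_{\min}$. By the conditional Borel–Cantelli lemma, almost surely all late rounds are truthful. In particular, $R_t\to Q$.

The bounded martingale $p_t=\mathbb E[Q\mid\mathcal F_t]$ has a limit with positive entries, and its increments have almost surely summable conditional variances.

Suppose that round $t+1$ is truthful. The $R_t$-weighted average of $u_{t+1}(\cdot\mid x)$ is $1$, so optimality gives $u_{t+1}(x\mid x)\ge1$. Thus, with conditional probability at least $p_t[x]$, we have $p_{t+1}[x]\ge R_t[x]$. It follows that $\sum_t(R_t[x]-p_t[x])_+^2<\infty$ for each $x$. Both vectors sum to one, so $\sum_t\|R_t-p_t\|^2<\infty$ almost surely.

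Let $\mathbb P'$ be the law of the Pólya urn that draws each report from the current histogram. We use the Kabanov–Liptser–Shiryaev theorem [13]. It states that $\mathbb P\ll\mathbb P'$ if this holds on every finite horizon and the squared Hellinger distances between the one-step conditional laws are $\mathbb P$-almost surely summable.

For the report sequence, these conditional laws are eventually $p_t$ and $R_t$, so the theorem applies. Under $\mathbb P'$, the limit of $R_t$ has a Dirichlet density. Under $\mathbb P$, the limit is $Q$. Hence $Q$ has a density. QED.

### 10.5 Proof of Theorem 3

Constants in this proof depend only on $\delta$. As before, $S_m$, $G_m$ and $R_t$ denote the coordinates for answer $1$.

After $m$ honest observations, let $p_m$ and $V_m$ be the posterior mean and variance of $q$. Put
$$v_m=p_m(1-p_m),\qquad w_m=V_m/v_m\in[0,1],\qquad \kappa_m=(m+1)w_m-1\ge-1 .$$
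Bayes' rule gives
$$p_{m+1}-p_m=(o_{m+1}-p_m)w_m,\qquad G_{m+1}-G_m=(o_{m+1}-p_m)\kappa_m .$$
Hence $I_n=2\sum_{m<n}\mathbb E[v_m\kappa_m^2]$. We first show that large values of $\kappa_m$ can be truncated.

**Lemma 3.** $I_n\le C\sum_{m<2n}\mathbb E\min\{\kappa_m^2,1\}$.

**Proof**: Fix $j\ge1$. Given $\mathcal G_{j-1}$, let $a$ and $b$ be the values of $G_j$ when $o_j=0$ and $o_j=1$, so that $b-a=\kappa_{j-1}$. By exchangeability,
$$\mathbb EG_j^4=\mathbb E[(jq-S_j)G_j^3]=j\,\mathbb E[(q-o_j)G_j^3]=-j\,\mathbb E\big[q(1-q)\kappa_{j-1}(a^2+ab+b^2)\big].$$
We have $0\le q(1-q)(a^2+ab+b^2)\le\frac32\big((1-q)a^2+qb^2\big)$. So the right side is at most $\frac32j\,\mathbb E[(\kappa_{j-1})_-G_j^2]$, where the subscript denotes the negative part. That part is at most $1$, and Cauchy–Schwarz gives
$$\mathbb EG_j^4\le\tfrac94j^2\,\mathbb E\min\{\kappa_{j-1}^2,1\}. \tag{8}$$

Now condition on $\mathcal G_m$ and suppose that $\kappa_m>3$. Then $m\ge1$ and $mV_m>2v_m$. The count $Z=S_{2m}-S_m$ satisfies
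$$\operatorname{Var}Z\le m^2V_m+mv_m\le\tfrac32m^2V_m,$$
$$\operatorname{Cov}(G_{2m},Z)=2m^2V_m-\operatorname{Var}Z\ge\tfrac12m^2V_m .$$
By Cauchy–Schwarz, $\mathbb E[G_{2m}^2\mid\mathcal G_m]\ge m^2V_m/6$. On this event, therefore,
$$v_m\kappa_m^2\le4m^2V_m^2/v_m\le Cm^{-2}\,\mathbb E[G_{2m}^4\mid\mathcal G_m].$$
By (8), $\mathbb E[v_m\kappa_m^2;\kappa_m>3]\le C\,\mathbb E\min\{\kappa_{2m-1}^2,1\}$. When $\kappa_m\le3$ we have $\kappa_m^2\le9\min\{\kappa_m^2,1\}$. Summing over $m<n$ proves the lemma. QED.

**Proof of the theorem**: Each round is truthful or constant, and the earlier reports determine which. We may therefore draw the observations of truthful rounds successively from a separate sequence, independent with law $Q$ given $Q$. Define $p_m$, $w_m$ and $\kappa_m$ from that sequence. Constant rounds reveal nothing, so after $t$ reports the public mean is $p_{m(t)}$, where $m(t)=t-K_t$.

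Let $\mathcal T$ be the set of $t\ge0$ for which round $t+1$ is truthful. Write $p=p_{m(t)}$ and $w=w_{m(t)}$, and put
$$z_t=(t+2)(p-R_t),\qquad\lambda_t=(t+3)w-1 .$$
If $t\notin\mathcal T$, then $|z_{t+1}-z_t|\le1$. If $t\in\mathcal T$, optimality places $R_t$ between the two possible posterior means. Hence
$$-(1-p)(t+2)w\le z_t\le p(t+2)w,\qquad z_{t+1}=z_t+(o_{t+1}-p)\lambda_t. \tag{9}$$

**Step 1: $z_t$ is small on average.** Always $|z_t|\le t+2$. For $t\in\mathcal T$, (9) gives $|z_t|\le K_t+(m(t)+2)w_{m(t)}$, and distinct elements of $\mathcal T$ have distinct $m(t)$. Comparing the posterior mean with the sample mean gives $\mathbb EV_m\le1/(4m)$ for $m\ge1$. Thus $\mathbb E[(m+2)w_m]\le C$ for all $m$, and
$$\sum_{t<2n}\mathbb E|z_t|\le Cn(1+\mathbb EK_{2n}).$$
So some deterministic $j$ with $n\le j<2n$ has $\mathbb E|z_j|\le C(1+\mathbb EK_{2n})$.

**Step 2: truthful rounds spread $z_t$ out.** Let $h(z)=\sqrt{1+z^2}$. For $t\in\mathcal T$, the increment of $z_t$ has conditional mean zero. The expected increment of $h(z_t)$ is thus the mean of the nonnegative Taylor remainder $\int|u-z_{t+1}|h''(u)\,du$, taken over the segment between $z_t$ and $z_{t+1}$.

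Suppose that $z_t\ge0$; the other case is symmetric. With probability at least $\delta$ the observation is $0$, and then (9) gives $z_{t+1}=z_t-p\lambda_t\le p$. The segment then meets $[0,1]$ and has length at least $\delta|\lambda_t|$. It contains an interval of length $\delta\min\{|\lambda_t|,1\}$ inside $[-1,2]$, where $h''$ is bounded below. Hence
$$\mathbb E[h(z_{t+1})-h(z_t)\mid\mathcal F_t]\ge C^{-1}\min\{\lambda_t^2,1\}.$$
A constant round lowers $h(z_t)$ by at most $1$. Summing over $t<j$ and using Step 1,
$$\mathbb E\sum_{t<n,\ t\in\mathcal T}\min\{\lambda_t^2,1\}\le C(1+\mathbb EK_{2n}). \tag{10}$$

**Step 3: from $\lambda$ to $\kappa$.** Put $\beta_t=(K_t+2)/(t+3)\le1$. Then $\kappa_{m(t)}=(1-\beta_t)\lambda_t-\beta_t$, so
$$\min\{\kappa_{m(t)}^2,1\}\le2\min\{\lambda_t^2,1\}+2\beta_t^2 .$$
On every path,
$$\sum_{t<n}\beta_t^2\le\sum_{t\ge0}\min\Big\{1,\frac{(K_n+2)^2}{(t+3)^2}\Big\}\le2(K_n+2).$$
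All but $K_n$ of the indices $m<n$ have the form $m(t)$ with $t<n$ and $t\in\mathcal T$. Together with (10), this gives
$$\sum_{m<n}\mathbb E\min\{\kappa_m^2,1\}\le C(1+\mathbb EK_{2n}).$$

Use this with $2n$ in place of $n$. Lemma 3 yields $I_n\le C(1+\mathbb EK_{4n})$. Each constant round produces a lie with probability at least $\delta$, so $\mathbb EK_{4n}\le\mathbb EL_{4n}/\delta$. This proves the first inequality. The remaining claims follow from Theorem 2 and Proposition 2 by letting $n\to\infty$. QED.
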